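\documentclass[oneside,english]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{note}[thm]{Note}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[Sharp decay rates under boundary damping]{Sharp Decay Rates under Boundary Damping for One-Dimensional Linear Port-Hamiltonian Systems with Implicitly Defined Energy}
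\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast boundary feedback can extract the energy of a lossless linear port-Hamiltonian system defined by a Stokes-Lagrange subspace on an interval. The operators have constant coefficients and arbitrary order, and the Hamiltonian density is nonnegative and nondegenerate. Nonlocal constitutive relations produce dispersion branches that approach a finite frequency like $k^{-m}$. With resistors on all independent boundary ports, and for initial data prepared at these frequencies, such a branch limits the decay of the energy norm to $t^{-m/(m+1)}$ if $m$ is odd and to $t^{-m/(m+2)}$ if $m$ is even. The slowest of these rates is the exact one. If distinct branches have distinct finite limits, then no finite-dimensional linear time-invariant controller with a bounded closed-loop semigroup, passive or active, has a better rate. For the elastic rod with nonlocal elasticity relations the optimal rate is $t^{-1/2}$.
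\end{abstract}

\maketitle

\section{Introduction}

A lossless distributed system exchanges energy only through its boundary ports, and the simplest way to stabilize it is to connect resistors to them. For port-Hamiltonian systems on an interval whose Hamiltonian density is a function of the state \cite{SM02,LZM}, the outcome is well understood. For regular densities, sufficiently strong boundary dissipation gives exponential decay, both for first order systems \cite{VZLM,JZ} and for systems of higher order \cite{AJ}. Rough densities are studied in \cite{TW,KW}.

Maschke and van der Schaft \cite{MS} enlarged this class to the systems
\begin{equation}\label{eq:sys}
\partial_t P(\partial_z)\xi=J(\partial_z)S(\partial_z)\xi,\qquad z\in[a,b],
\end{equation}
whose energy is defined implicitly by a reciprocal pair $(P,S)$. They proposed to derive the properties of these systems by semigroup methods. Later work has treated representations and boundary conditions \cite{BHLM,GPPS,FR}, and semigroup generation in a related variational setting \cite{LES}. For control, the new feature of \eqref{eq:sys} is that a branch of the dispersion relation may behave like
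\[
\omega(k)=\omega_0+ck^{-m}+\dots,\qquad k\to\infty .
\]
Short waves then hardly move. This happens for the nonlocal rod of \cite{HZ,MS}. For the linearized Benjamin-Bona-Mahony and improved Boussinesq equations it is known to obstruct boundary controllability \cite{Micu,CC}. It is therefore natural to ask what decay boundary damping does give, and whether a more elaborate controller gives more. We know of no earlier answer for the class \eqref{eq:sys}.

In this paper we address both questions for constant coefficients and a nonnegative, nondegenerate Hamiltonian density. As usual for semigroups with spectrum on the imaginary axis \cite{BCT}, decay is measured on data prepared at the limit frequencies. Theorem \ref{thm:rate} gives the exact rate when all independent ports are resistive. It is read off from $\det(\lambda P(s)-J(s)S(s))$, and it depends on the parity of $m$. Theorem \ref{thm:opt} shows that no finite-dimensional linear time-invariant controller with a bounded closed loop improves this rate, under a condition on the slowest branch that holds whenever distinct branches have distinct limits.

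The parity has a simple origin. A wave packet needs a time of order $k^{m+1}$ to cross the interval. If $m$ is even, the incident and the reflected wave are analytic continuations of each other around $\omega_0$. A controller with a rational transfer function then absorbs only a fraction $O(1/k)$ at each reflection, and the decay time becomes $k^{m+2}$.

Several ingredients have classical counterparts. Lemma \ref{lem:state} is a form of the state map construction of \cite{SR,SM21}. The mode analysis resembles Kreiss's treatment of glancing waves \cite{Kreiss}. The limitation on controllers is akin to the total reflection of glancing waves by local absorbing boundary conditions \cite{EM}, and to the Bode-Fano bounds \cite{Fano}. Deriving resolvent bounds from observability is a familiar strategy \cite{CPSST}, and our passage from resolvent bounds to decay adapts \cite{BT,BCT}.

Section 2 recalls the setting of \cite{MS}. Section 3 constructs the independent ports, states the two theorems and gives examples. Section 4 analyses waves near a limit frequency. Sections 5 and 6 prove the theorems.

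\section{Reminder on Stokes-Dirac structures and Stokes-Lagrange subspaces}

Polynomial matrices are real and act on functions through $s=\partial_z$. For such a matrix we write $P^*(s)=P^\top(-s)$. For constant complex matrices and vectors, $*$ is the conjugate transpose. We put $L=b-a$, and $c,C$ denote positive constants that may change from line to line.

Let $J=-J^*$ be $n\times n$. Let $R=\binom{P}{S}$ be \emph{maximally reciprocal}, which means that $S^*P=P^*S$ and that $R(s)$ has rank $n$ for all $s\in\C$. The power and energy boundary ports of \cite{MS} come from the factorizations
\begin{align}
J^\top(\zeta)+J(\eta)&=(\zeta+\eta)\,T^\top(\zeta)\Sigma T(\eta),\label{eq:facJ}\\
S^\top(\zeta)P(\eta)-P^\top(\zeta)S(\eta)&=(\zeta+\eta)\big[S_\partial^\top(\zeta)P_\partial(\eta)-P_\partial^\top(\zeta)S_\partial(\eta)\big].\label{eq:facR}
\end{align}
They are minimal: $\Sigma$ is symmetric and invertible, and each of $T$ and $R_\partial=\binom{P_\partial}{S_\partial}$ has rows that are linearly independent over $\R$. The Hamiltonian of \cite{MS} is given by the symmetric two-variable matrix
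\[
H(\zeta,\eta)=S^\top(\zeta)P(\eta)-(\zeta+\eta)S_\partial^\top(\zeta)P_\partial(\eta).
\]
\emph{Throughout the paper we assume that its density is nonnegative and nondegenerate:}
\begin{equation}\label{eq:pos}
H(\zeta,\eta)=D^\top(\zeta)D(\eta)\ \text{ for an $r\times n$ polynomial matrix }D,\qquad \det(S^*P)\not\equiv0 .
\end{equation}
Thus the Hamiltonian is $\frac12\int_a^b|D\xi|^2dz$, and $D^*D=S^*P$.

In a finite-dimensional space with a nondegenerate quadratic form, a \emph{Dirac structure} is a subspace of half the dimension on which the form vanishes. We use the composition rule \cite{CSB}: if $V$ is a Dirac structure in an orthogonal sum $E_1\oplus E_2$ and $V_2$ is one in $E_2$, then
\begin{equation}\label{eq:comp}
\{v_1\in E_1:\ (v_1,v_2)\in V\text{ for some }v_2\in V_2\}
\end{equation}
is a Dirac structure in $E_1$. One may choose $v_2$ as a linear function of $v_1$.

The next lemma applies to \eqref{eq:facJ} with $(Q,X)=(\binom JI,T)$ and to \eqref{eq:facR} with $(Q,X)=(R,R_\partial)$.

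\begin{lemma}\label{lem:state}
Let $Q(s)$ be $2n\times n$ of rank $n$ for all $s\in\C$, and let
\[
Q^\top(\zeta)\Theta Q(\eta)=(\zeta+\eta)X^\top(\zeta)\Xi X(\eta).
\]
Here $\Theta,\Xi$ are invertible and both symmetric or both skew-symmetric, and the $d$ rows of $X$ are independent over $\R$. Let $\mathbb L$ be the space of all pointwise values of $(Q\xi,\partial_zX\xi,X\xi)$. Then $\mathbb L=\mathbb L^\perp$ for the form $\tilde v^\top\Theta v-\tilde x_1^\top\Xi x-\tilde x^\top\Xi x_1$ on triples $(v,x_1,x)$. If smooth functions satisfy $(v,\partial_zx,x)\in\mathbb L$, then $v=Q\xi$ and $x=X\xi$, where $\xi=Q^+v$ and $Q^+$ is a polynomial left inverse of $Q$.
\end{lemma}

\begin{proof}
The form vanishes on $\mathbb L$, so $\dim\mathbb L\le n+d$. The map $(v,x_1,x)\mapsto x$ takes $\mathbb L$ onto $\R^d$. Hence so does $(v,x_1,x)\mapsto x-x_1/s$ for large real $s$. Its kernel contains the $n$-dimensional range of $(Q(s),sX(s),X(s))$. Thus $\dim\mathbb L=n+d$.

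If $(v,\partial_zx,x)\in\mathbb L$, then $(Q\psi)^\top\Theta v=\partial_z\big((X\psi)^\top\Xi x\big)$ for every test function $\psi$. Integration gives $Q^*\Theta v=0$. For every $s$, the matrix $Q^*(s)\Theta$ has full row rank and its kernel is the range of $Q(s)$. So $I-QQ^+$ is a polynomial left multiple of $Q^*\Theta$, and $v=Q\xi$. It follows that $(X\psi)^\top\Xi(x-X\xi)$ is constant in $z$, hence zero. The values of $X\psi$ at an interior point fill $\R^d$, so $x=X\xi$.
\end{proof}

\section{Boundary ports, main results and motivating examples}

\subsection{The independent boundary ports}

The power and energy ports need not be independent. For the nonlocal rod, the stress occurs in both. We first remove this redundancy.

\begin{definition}
A \emph{line} consists of an invertible real symmetric $\nu\times\nu$ matrix $\Pi$ and a Dirac structure $\DD\subset\R^r\times\R^r\times\R^\nu\times\R^\nu$ for the form $w^\top f-y^\top\Pi y_1$ on quadruples $(f,w,y_1,y)$. Its solutions are the pairs $(w,y)$ with $(\partial_tw,w,\partial_zy,y)\in\DD$. It is \emph{regular} if $(0,0,y_1,0)\in\DD$ implies $y_1=0$.
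\end{definition}

Solutions of a line satisfy the balance equation $\partial_t|w|^2=\partial_z(y^\top\Pi y)$.

\begin{proposition}\label{prop:line}
There are a regular line and a constant matrix $K$ with the following properties.
\begin{enumerate}
\item For every smooth solution $\xi$ of \eqref{eq:sys}, the pair
\begin{equation}\label{eq:wy}
w=D\xi,\qquad y=K\,(TS\xi,\ \partial_tP_\partial\xi,\ S_\partial\xi)
\end{equation}
solves the line, and $y^\top\Pi y=(TS\xi)^\top\Sigma\,TS\xi-2(S_\partial\xi)^\top\partial_tP_\partial\xi$.
\item The time derivative of every smooth solution $(w,y)$ of the line has the form \eqref{eq:wy}, where $\xi$ solves \eqref{eq:sys} and is obtained from $(w,y)$ by a differential operator with constant coefficients.
\end{enumerate}
\end{proposition}

\begin{proof}
We first construct a line with $K=I$ that need not be regular. Let $\mathbb V$ be the space of values of $(P\xi,D\xi,P_\partial\xi,\partial_zP_\partial\xi)$, and denote its elements by $(f_x,f,v,v_1)$. Let $\mathbb V^\circ$ consist of all $(e,w,\varepsilon_1,\varepsilon)$ such that
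\[
e^\top f_x-w^\top f-\varepsilon_1^\top v-\varepsilon^\top v_1=0\quad\text{on }\mathbb V .
\]
By \eqref{eq:pos}, the values of $(S\xi,D\xi,\partial_zS_\partial\xi,S_\partial\xi)$ lie in $\mathbb V^\circ$. The product $\mathbb V\times\mathbb V^\circ$ is a Dirac structure. By Lemma \ref{lem:state}, so is the space of values of $(Je,e,\partial_zTe,Te)$. Compose the two along the shared variables $(f_x,e)$. The result is a line with $y=(y_J,v,\varepsilon)$ and $y^\top\Pi y=y_J^\top\Sigma y_J-2\varepsilon^\top v$, and it satisfies (1).

Let $(w,y)$ solve this line, and choose the corresponding $f_x,e$ linearly. Lemma \ref{lem:state} gives $f_x=Je$ and $y_J=Te$. Moreover
\[
(f_x,\partial_tw,v,\partial_zv)\in\mathbb V,\qquad(\partial_te,\partial_tw,\partial_z\partial_t\varepsilon,\partial_t\varepsilon)\in\mathbb V^\circ .
\]
Pair these with the elements of $\mathbb V^\circ$ and $\mathbb V$ generated by an arbitrary function $\tilde\xi$, and subtract. The terms in $\partial_tw$ cancel. So $(f_x,\partial_te)$ and $(v,\partial_t\varepsilon)$ satisfy the relation $\mathbb L^\perp=\mathbb L$ of Lemma \ref{lem:state} for \eqref{eq:facR}. They therefore equal $R\xi$ and $R_\partial\xi$. The vector $(0,\partial_tw-D\xi,0,0)$ lies in both $\mathbb V$ and $\mathbb V^\circ$, so it vanishes. Finally $\partial_tP\xi=J\partial_te=JS\xi$. This proves (2).

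Suppose now that $(0,0,y_*,0)\in\DD$ with $y_*\ne0$. Then $y^\top\Pi y_*=0$ on $\DD$. Let $E=\R y_*$ if $y_*^\top\Pi y_*\neq0$, and otherwise let $E$ be a $\Pi$-nondegenerate plane containing $y_*$. Apply \eqref{eq:comp} with
\[
V_2=\{(y_1,y)\in E^2:\ y_1\in\R y_*,\ y^\top\Pi y_*=0\}.
\]
This gives a line whose port space is the $\Pi$-orthogonal complement of $E$. Along a solution of the old line, the $E$-component of $y$ is a multiple of $y_*$ and does not contribute to $y^\top\Pi y$. So the solution projects to a solution of the new line. Conversely, a solution of the new line lifts by a linear choice of the element of $V_2$. The first component of that element may be replaced by the $z$-derivative of the second, because $(0,0,y_*,0)\in\DD$. Thus (1) and (2) persist while $\nu$ decreases. After finitely many steps the line is regular.
\end{proof}

We fix such a regular line and complexify it. The vector $\beta=(y(a),y(b))$ collects the \emph{independent boundary ports}, which carry all the boundary power. Let $\cM$ be the space of triples $(f,w,y)\in L^2\times L^2\times H^1$ on $(a,b)$ with $(f,w,y',y)\in\DD$ almost everywhere. Two of its elements satisfy Green's identity
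\begin{equation}\label{eq:green}
\langle f,\tilde w\rangle+\langle w,\tilde f\rangle=[\tilde y^*\Pi y]_a^b=:q(\beta,\tilde\beta).
\end{equation}
The form $q(\beta)=q(\beta,\beta)$ has signature $(\nu,\nu)$. We choose coordinates $\beta_\pm\in\C^\nu$ with $q(\beta)=|\beta_+|^2-|\beta_-|^2$, and put $|\beta|^2=|\beta_+|^2+|\beta_-|^2$. A \emph{solution at $\lambda$} is a pair $(w,y)$ with $(\lambda w,w,y)\in\cM$.

\subsection{Dispersion branches}

Put $\Delta(\lambda,s)=\det(\lambda P(s)-J(s)S(s))$. By Lemma \ref{lem:disp} below, for large real $|k|$ the roots $\omega$ of $\Delta(i\omega,ik)=0$ are real convergent Laurent series in $1/k$. We call them the \emph{branches}. Let $\Omega$ be the finite set consisting of $0$ and the finite limits of the branches. A nonconstant branch with a finite limit is called \emph{accumulating}. It has the form
\[
\omega_0+c_jk^{-m_j}+O(k^{-m_j-1}),\qquad c_j\ne0,
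\]
and the integer $m_j\ge1$ is its \emph{order}. Define
\begin{equation}\label{eq:alpha}
\alpha(m)=\begin{cases}1+1/m,&m\text{ odd},\\ 1+2/m,&m\text{ even},\end{cases}
\qquad\alpha=\max_j\alpha(m_j).
\end{equation}
If no branch is accumulating, put $\alpha=1$. In all cases $1\le\alpha\le2$.

\begin{lemma}\label{lem:disp}
The branches are real convergent Laurent series in $\sigma=1/k$. Up to repetitions and the zero branch, the bounded ones can be listed as functions $\omega_j(\sigma)$, holomorphic at $0$, in such a way that the following holds.
\begin{enumerate}
\item There are holomorphic $u_j(\sigma),v_j(\sigma)$, with the $u_j$ orthonormal for real $\sigma$, such that
\begin{equation}\label{eq:wave}
(i\omega_ju_j,\ u_j,\ iv_j,\ \sigma v_j)\in\DD .
\end{equation}
\item There are rational matrices $A,B,A_1,B_1$ such that, for $\lambda\notin i\Omega$, the relation $(\lambda w-g,w,y',y)\in\DD$ is equivalent to
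\begin{equation}\label{eq:ode}
y'=A(\lambda)y+B(\lambda)g,\qquad w=A_1(\lambda)y+B_1(\lambda)g .
\end{equation}
\item For $\omega_0\in\Omega$ and $(\lambda,\sigma)$ near $(i\omega_0,0)$ with $\lambda\ne i\omega_0$, the function $\det(I+i\sigma A(\lambda))$ is a nonvanishing holomorphic multiple of $\prod_j(\lambda-i\omega_j(\sigma))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the map
\[
\Gamma(\lambda,\sigma):\DD\to\C^r\times\C^\nu,\qquad(f,w,y_1,y)\mapsto(\lambda w-f,\ y+i\sigma y_1).
\]
An element of the kernel of $\Gamma(1,0)$ has $|w|^2=\re w^*f=0$, so it vanishes by regularity. Hence $\Gamma(1,\sigma)$ is invertible for small $\sigma$. On the elements of $\DD$ of the form $(f,w,iv,\sigma v)$ we can therefore write $w+f=U(\sigma)(w-f)$, with $U$ holomorphic. For real $\sigma$ these elements have $\re w^*f=0$, so $U(\sigma)$ is unitary.

Rellich's theorem \cite[II.6]{Kato} states that a holomorphic matrix family that is Hermitian for real $\sigma$ has holomorphic eigenvalues and a holomorphic eigenbasis, orthonormal for real $\sigma$. Applied to a Cayley transform of $U$, it gives eigenvectors $u_j$ of $U$. Write the eigenvalues as $(1+i\omega_j)/(1-i\omega_j)$, where $\omega_j$ is real meromorphic or identically infinite. The indices with $\omega_j(0)$ finite satisfy \eqref{eq:wave}.

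By Proposition \ref{prop:line}, plane waves $e^{i\omega t+ikz}$ with $\omega\ne0$ pass from \eqref{eq:sys} to the line and back. For large real $|k|$ the matrix $D(ik)$ is injective. So the nonzero roots of $\Delta(i\omega,ik)$ are the finite nonzero values $\omega_j(1/k)$.

Finally,
\[
\det\big(\Gamma(\lambda,\sigma)\Gamma(1,\sigma)^{-1}\big)=\det\Big(I+\frac{\lambda-1}2(I+U(\sigma))\Big)=\prod_j\frac{\lambda-i\omega_j(\sigma)}{1-i\omega_j(\sigma)},
\]
where an infinite $\omega_j$ gives the factor $1$. Thus $\Gamma(\lambda,0)$ is invertible for $\lambda\notin i\Omega$, which is (2). Statement (3) follows from $\det(\Gamma(\lambda,\sigma)\Gamma(\lambda,0)^{-1})=\det(I+i\sigma A(\lambda))$.
\end{proof}

\subsection{Controllers and decay rates}

\begin{definition}
A \emph{finite-dimensional controller} is any subspace $\cC\subset\C^N\times\C^N\times\C^{2\nu}$, $N\ge0$, imposed as the condition $(\dot x_c,x_c,\beta)\in\cC$. Its closed loop is the linear relation
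\[
\cA=\big\{((w,x_c),(f,f_c)):\ (f,w,y)\in\cM\text{ and }(f_c,x_c,\beta)\in\cC\text{ for some }y\big\}
\]
in $L^2\times\C^N$. The controller is
\begin{itemize}
\item \emph{admissible} if $G(\lambda)=(\lambda-\cA)^{-1}$, $\re\lambda>0$, is the Laplace transform of a bounded strongly continuous semigroup $e^{t\cA}$, whose value at $t=0$ may be a projection;
\item \emph{passive} if $2\re x_c^*f_c+q(\beta)\le0$ on $\cC$;
\item \emph{resistive} if $N=0$, $\dim\cC=\nu$, and $q(\beta)\le-c_0|\beta|^2$ on $\cC$ for some $c_0>0$.
\end{itemize}
\end{definition}

The projection allows for constraints on the state. The definition includes all state space controllers with input $\beta_-$ and output $\beta_+$, and these may couple the two ends.

A resistive controller is admissible. Indeed, by \eqref{eq:green} a solution at $\lambda\notin i\Omega$ with $\re\lambda\ge0$ and $\beta\in\cC$ has $\beta=0$. So \eqref{eq:ode}, with its $\nu$ boundary conditions, is uniquely solvable, and $G(\lambda)$ exists for these $\lambda$. Thus $\cA$ is maximally dissipative. Its operator part generates a contraction semigroup on the closure of its domain, which we extend by zero on the orthogonal complement.

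For an admissible controller define
\[
\varphi(\lambda)=\prod_{\omega_0\in\Omega}\frac{\lambda-i\omega_0}{\lambda-1},\qquad\varphi(\cA)=\prod_{\omega_0\in\Omega}\big(I-(1-i\omega_0)G(1)\big).
\]
We call the elements of the range of $\varphi(\cA)$ \emph{prepared}. On a branch of order $m$ one has $|\varphi(i\omega)|\asymp|k|^{-m}$, so preparation corresponds to $m$ extra derivatives. Since $\varphi(0)=0$, prepared trajectories are time derivatives, as in Proposition \ref{prop:line}(2).

\begin{thm}\label{thm:rate}
Assume \eqref{eq:pos}, and that some branch is accumulating. For every resistive controller there are $c,C>0$ such that, with $\alpha$ given by \eqref{eq:alpha},
\[
c\,t^{-1/\alpha}\le\|e^{t\cA}\varphi(\cA)\|\le C\,t^{-1/\alpha}\qquad\text{for all large }t .
\]
In particular, the energy of prepared data is $O(1/t)$.
\end{thm}

\begin{thm}\label{thm:opt}
Assume \eqref{eq:pos}, and let $\cC$ be any admissible finite-dimensional controller.
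\begin{enumerate}
\item If there is an accumulating branch of order $m$, then $\|e^{t\cA}\varphi(\cA)\|\ge c\,t^{-m/(m+1)}$ for all large $t$.
\item Let $\omega_0$ be the limit of an accumulating branch, and let all accumulating branches with this limit have the same even order $m$. Suppose that their coefficients $c_j$ have the same sign, or that $\cC$ is passive. Then for every small $\delta>0$ the closed loop has an eigenvalue $\lambda$ with
\[
\delta\le|\im\lambda-\omega_0|\le2\delta,\qquad|\re\lambda|\le C\delta^{1+2/m},
\]
and $\|e^{t\cA}\varphi(\cA)\|\ge c\,t^{-m/(m+2)}$ for all large $t$.
\end{enumerate}
In particular, if there are accumulating branches and distinct ones have distinct limits, then resistors have the best decay exponent among all admissible finite-dimensional controllers.
\end{thm}

\subsection{Examples}

\begin{example}
The nonlocal rod of \cite{HZ,MS}, with unit mass density and $k_0,E,\mu>0$, has $\xi=(u,\ell,p)$ and
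\[
P=\operatorname{diag}(1,1-\mu s^2,1),\quad S=\operatorname{diag}(k_0,E,1),\quad J=\begin{pmatrix}0&0&1\\0&0&s\\-1&s&0\end{pmatrix}.
\]
We order the energy ports as $P_\partial=(0,-\mu s,0)$ and $S_\partial=(0,E,0)$. Then $|D\xi|^2=k_0u^2+E\ell^2+\mu E\ell_z^2+p^2$ is twice the mechanical energy density. The independent ports are $y=(E\ell,\ p+\mu\ell_{zt})$, and the boundary power is their product. One finds
\[
\Delta=\lambda\big[(\lambda^2+k_0)(1-\mu s^2)-Es^2\big].
\]
There are two accumulating branches. They have order $2$ and limits $\pm\omega_0$, where $\omega_0^2=k_0+E/\mu$. With the dampers $E\ell=p+\mu\ell_{zt}$ at $a$ and $E\ell=-(p+\mu\ell_{zt})$ at $b$, the rate is therefore exactly $t^{-1/2}$. No admissible finite-dimensional controller improves it, although the transit time alone would allow $t^{-2/3}$.

Every initial value $\xi\in C_c^\infty(a,b)$ that satisfies the strain relation $\ell-\mu\ell_{zz}=u_z$ is prepared. To see this, put $Z=P^{-1}JS$. Then $\xi=Z\psi$ for $\psi=(-p/k_0,0,u)$. Hence $\xi=Z(Z^2+\omega_0^2)\xi_1$ for $\xi_1=(\mu/E)(1-\mu\partial_z^2)\psi$, and $\xi_1,Z\xi_1,Z^2\xi_1,Z^3\xi_1$ all have compact support.
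\end{example}

\begin{example}
Let $J=-s$ and $S=1$. With $P=1-s^2$, $P_\partial=-s$ and $S_\partial=1$ one obtains the linearized Benjamin-Bona-Mahony equation. Its branch $-k/(1+k^2)$ has order $1$, so the optimal rate is $t^{-1/2}$. With $P=1+s^4$, $P_\partial=(s^3,s^2)^\top$ and $S_\partial=(1,-s)^\top$ one obtains the linearized Rosenau equation. Its branch $-k/(1+k^4)$ has order $3$, so the optimal rate is $t^{-3/4}$.
\end{example}

\section{Waves near a limit frequency}

This section applies to any regular line, with the functions $\omega_j$ constructed in the proof of Lemma \ref{lem:disp} taken as its branches.

\subsection{Fast and slow solutions}

Fix $\omega_0\in\Omega$ and write $\lambda=i(\omega_0+\tau)$, with $\tau\neq0$ small. Let $j$ range over the nonconstant $\omega_j$ with $\omega_j(0)=\omega_0$. A real analytic change of variable $\sigma=\sigma_j(\theta)=\gamma_j\theta+O(\theta^2)$, with $\gamma_j>0$, gives
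\[
\omega_j=\omega_0+\varsigma_j\theta^{m_j},\qquad\varsigma_j=\operatorname{sign}c_j .
\]
Each root $\theta$ of $\varsigma_j\theta^{m_j}=\tau$ yields a solution at $\lambda$, the \emph{fast mode based at $z_0$}:
\[
w=u_j(\sigma)e^{ik(z-z_0)},\quad y=Y_j(\theta)e^{ik(z-z_0)},\qquad\sigma=\sigma_j(\theta),\quad k=1/\sigma,\quad Y_j(\theta)=\sigma v_j(\sigma).
\]
Sorting the power series of $v_j(\sigma_j(\theta))$ by residues of the exponents modulo $m_j$ gives
\begin{equation}\label{eq:chain}
Y_j(\theta)=\sigma_j(\theta)\sum_{l=0}^{m_j-1}\theta^le_{jl}(\tau),
\end{equation}
where the vectors $e_{jl}$ are holomorphic at $\tau=0$.

\begin{lemma}\label{lem:split}
\begin{enumerate}
\item The $e_{jl}(\tau)$ form a basis of a spectral subspace $\mathbb F(\tau)$ of $A(\lambda)$. On the complementary spectral subspace $\mathbb S(\tau)$ the eigenvalues stay bounded as $\tau\to0$.
\item In the decomposition $y=\sum y_{jl}e_{jl}(\tau)+y_{\mathbb S}$, the maps $y\mapsto y_{jl}$ and $y\mapsto y_{\mathbb S}$ are holomorphic at $\tau=0$. The restriction of $e^{zA(\lambda)}$ to $\mathbb S(\tau)$ is meromorphic there.
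\item Let $\tau$ be real. Then $\mathbb F(\tau)$ and $\mathbb S(\tau)$ are $\Pi$-orthogonal. Two fast modes satisfy $Y_{j'}(\theta')^*\Pi Y_j(\theta)=0$ unless $j'=j$ and $\theta'=\bar\theta$. For real $\theta$,
\begin{equation}\label{eq:flux}
Y_j(\theta)^*\Pi Y_j(\theta)=-\varsigma_j\theta^{m_j+1}g_j(\theta),\qquad g_j(\theta)>0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Pairing two of the elements \eqref{eq:wave} of $\DD$ gives
\begin{equation}\label{eq:kernel}
v_{j'}(\bar\sigma')^*\Pi v_j(\sigma)=-\frac{\omega_j(\sigma)-\omega_{j'}(\sigma')}{\sigma-\sigma'}\;u_{j'}(\bar\sigma')^*u_j(\sigma).
\end{equation}
Substitute $\sigma=\sigma_j(\theta)$ and $\sigma'=\sigma_{j'}(\theta')$. For $l<m_j$ and $l'<m_{j'}$, the coefficient of $\theta^l\theta'^{\,l'}$ on the left is $e_{j'l'}(0)^*\Pi e_{jl}(0)$.

If $j\neq j'$, the last factor in \eqref{eq:kernel} vanishes for $\sigma=\sigma'$. The right side is then a holomorphic multiple of $\varsigma_j\theta^{m_j}-\varsigma_{j'}\theta'^{\,m_{j'}}$, and those coefficients are zero. If $j=j'$, it is a nonvanishing holomorphic multiple of $(\theta^{m_j}-\theta'^{\,m_j})/(\theta-\theta')$. The coefficients then vanish for $l+l'<m_j-1$ and are nonzero for $l+l'=m_j-1$. So the $\Pi$-Gram matrix of the $e_{jl}(\tau)$ is invertible at $\tau=0$. The same two descriptions give the orthogonality of the modes in (3). Letting $\sigma'\to\sigma$ gives $Y_j^*\Pi Y_j=-\sigma^2\omega_j'(\sigma)$, which is \eqref{eq:flux}.

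By \eqref{eq:chain} and the Vandermonde determinant, the fast modes provide $\sum m_j$ independent eigenvectors of $A(\lambda)$, with the same span as the $e_{jl}(\tau)$. By Lemma \ref{lem:disp}(3), they account for all eigenvalues outside a fixed disc. This proves (1).

For real $\tau$ one has $A^*\Pi+\Pi A=0$, so $\mathbb S(\tau)$ is the $\Pi$-orthogonal complement of $\mathbb F(\tau)$. The coordinates $y_{jl}$ are thus obtained from the numbers $e_{jl}(\bar\tau)^*\Pi y$ by inverting the Gram matrix. This formula persists for complex $\tau$ by analytic continuation. The characteristic polynomial of $A(\lambda)$ on $\mathbb S(\tau)$ has bounded, hence holomorphic, coefficients. By the Cayley-Hamilton theorem, $e^{zA}$ is there a polynomial in $A$ with holomorphic coefficients. This proves (2).
\end{proof}

A solution with $y\in\mathbb S(\tau)$ is called \emph{slow}. Its components solve a monic scalar differential equation of fixed order with bounded coefficients. By compactness of the set of coefficients,
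\begin{equation}\label{eq:slow}
\|w\|_{C^2[a,b]}\le C\|w\|_{L^2(I)},\qquad\|y\|_{C^2[a,b]}\le C\|y\|_{L^2(I)},
\end{equation}
uniformly in $\tau$, where $I$ is the middle third of $[a,b]$.

\subsection{The energy seen from the boundary}

\begin{proposition}\label{prop:obs}
There is $C\geq1$ such that every solution at $i\omega$, $\omega\in\R\setminus\Omega$, satisfies
\[
\|w\|^2\le\mathcal O(\omega)|\beta|^2,\qquad\mathcal O(\omega):=C\big(1+\dist(\omega,\Omega)^{-\alpha}\big).
\]
\end{proposition}

\begin{proof}
On compact subsets of $\R\setminus\Omega$ this follows from \eqref{eq:ode}. Near $\omega_0\in\Omega$, Lemma \ref{lem:split}(2) lets us treat each branch and the slow part separately.

Consider one branch of order $m$. Its modes with real $\theta$ have real $k$. The others have $|\im k|\ge c/|\theta|$, with sign opposite to that of $\im\theta$. Base the modes with $\im\theta\le0$ at $a$ and the others at $b$, and call their amplitudes $a_\theta$. By \eqref{eq:chain},
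\[
y_{jl}(a)=\sum_{\im\theta\le0}a_\theta\sigma_j(\theta)\theta^l+O\big(e^{-c/|\theta|}\max|a_\theta|\big).
\]
The sum has $n_0\le\lfloor m/2\rfloor+1$ terms. Take the equations with $l<n_0$ and divide the $l$th by $|\theta|^{l+1}$. This gives a Vandermonde system with uniformly bounded inverse. Do the same at $b$ for the roots with $\im\theta\ge0$, and absorb the exponentially small terms. We obtain
\[
\max|a_\theta|^2\le C|\theta|^{-2\lfloor m/2\rfloor-2}|\beta|^2=C|\tau|^{-\alpha(m)}|\beta|^2 .
\]
The modes are uniformly bounded on $[a,b]$, so this proves the estimate for the branch.

We claim that slow solutions satisfy $\|w\|\le C|\beta|$. Otherwise there are real $\tau_n\to0$, $\tau_n\ne0$, and slow solutions with $\|w_n\|+\|y_n\|=1$ and $\beta_n\to0$. By \eqref{eq:slow}, a subsequence converges in $C^1$ to a nonzero solution $(w,y)$ at $i\omega_0$ with $\beta=0$. Green's identity gives $\tau_n\langle w_n,w\rangle=0$, so $w=0$. Then $y'=A(1)y$ and $y(a)=0$, so $y=0$. This is a contradiction.

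It remains to consider large $|\omega|$. Exchanging the first two components of $\DD$ gives another regular line, and $(i\omega w,y)$ is a solution of it at $-i/\omega$. Apply what we have proved to that line near the frequency $0$, where the exponent is at most $2$. This gives $\omega^2\|w\|^2\le C\omega^2|\beta|^2$.
\end{proof}

\section{Decay under resistive boundary conditions}

\subsection{The upper bound}

\begin{proposition}\label{prop:res}
For a resistive controller, $\|G(i\omega)\|\le C\,\mathcal O(\omega)$ for all $\omega\in\R\setminus\Omega$.
\end{proposition}

\begin{proof}
Fix $\omega_1\notin\Omega$, and put $\mathcal O=\mathcal O(\omega_1)$ and $\delta=1/(4\mathcal O)$. Then $\delta\le\frac12\dist(\omega_1,\Omega)$, so $\mathcal O(\omega)\le4\mathcal O$ for $|\omega-\omega_1|\le\delta$. The boundary values of the solutions at $i\omega_1$ form a $\nu$-dimensional space on which $q$ vanishes. It is therefore a graph $\beta_-=V\beta_+$ with $V$ unitary. Let $\cA_1$ be the closed loop for the lossless condition $\beta_-=-V\beta_+$.

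Let $(w,y)$ be a solution at $i\omega$, $|\omega-\omega_1|\le\delta$, that satisfies this condition. Let $(\tilde w,\tilde y)$ be the solution at $i\omega_1$ with the same $\beta_+$. Green's identity and Proposition \ref{prop:obs} give
\[
2|\beta_+|^2=|\omega-\omega_1|\,|\langle w,\tilde w\rangle|\le4\delta\mathcal O|\beta_+|^2=|\beta_+|^2 .
\]
Hence $\beta=0$. By \eqref{eq:ode}, $i\omega-\cA_1$ has a bounded inverse for all these $\omega$. The operator $(i\omega_1-\cA_1)^{-1}$ is skew-adjoint, so its norm is at most $1/\delta$.

Given $g\in L^2$, put $w=G(i\omega_1)g$ and $w_1=(i\omega_1-\cA_1)^{-1}g$, with boundary values $\beta$ and $\beta^1$. Pairing $w_1$ with the solution $\tilde w$ at $i\omega_1$ that has the same $\beta^1_+$ gives $2|\beta^1_+|^2=|\langle g,\tilde w\rangle|$. Hence $|\beta^1|^2\le\mathcal O\|g\|^2$. Pairing $w$ with itself gives
\begin{equation}\label{eq:diss}
c_0|\beta|^2\le2\|g\|\|w\| .
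\end{equation}
Since $w-w_1$ is a solution at $i\omega_1$,
\[
\|w\|\le\|w_1\|+\mathcal O^{1/2}(|\beta^1|+|\beta|)\le5\mathcal O\|g\|+\big(2\mathcal O\|g\|\|w\|/c_0\big)^{1/2}.
\]
This implies $\|w\|\le C\mathcal O\|g\|$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:rate}]
We work on the closure of the domain of $\cA$, with its operator part. Von Neumann's inequality bounds $\|h(\cA)\|$ by $\sup_{\re\lambda\le0}|h(\lambda)|$ for rational $h$. For $t\ge1$ put $\delta=t^{-1/\alpha}$ and
\[
\psi(\lambda)=\varphi(\lambda)\prod_{\omega_0\in\Omega}\frac{\lambda-i\omega_0}{\lambda-i\omega_0-\delta}.
\]
For $\re\lambda\le0$ one has $|\lambda-i\omega_0-\delta|\ge\max(\delta,|\lambda-i\omega_0|)$. It follows that $|\varphi-\psi|\le C\delta$ and $|\psi'|\le C$ there. Because $1\le\alpha\le2$, it also follows that $|\psi(i\omega)|\mathcal O(\omega)\le C\delta^{1-\alpha}$. Write
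\[
G(i\omega)\psi(\cA)=\psi(i\omega)G(i\omega)+h(\cA),\qquad h(\lambda)=\frac{\psi(\lambda)-\psi(i\omega)}{i\omega-\lambda}.
\]
Then $\|G(i\omega)\psi(\cA)\|\le C\delta^{1-\alpha}$. By the resolvent identity and $\|\epsilon G(\epsilon+i\omega)\|\le1$, twice this bound holds for $G(\epsilon+i\omega)\psi(\cA)$, for every $\epsilon>0$. Fourier inversion gives
\[
\frac{t^2}2e^{-\epsilon t}\langle e^{t\cA}\psi(\cA)x,x'\rangle=\frac1{2\pi}\int_\R e^{i\omega t}\langle G(\epsilon+i\omega)^3\psi(\cA)x,x'\rangle\,d\omega .
\]
Use the bound just obtained for one factor $G$, and Plancherel's theorem for the other two. The right side is at most $C\delta^{1-\alpha}\epsilon^{-1}\|x\|\|x'\|$ in modulus. With $\epsilon=1/t$ we get $\|e^{t\cA}\psi(\cA)\|\le C\delta^{1-\alpha}/t=C\delta$. Since $\|(\varphi-\psi)(\cA)\|\le C\delta$, the proof is complete.
\end{proof}

\begin{note}
For a resistive controller, prepared data are dense in the orthogonal complement of the eigenvectors with imaginary eigenvalues. This is because a contraction semigroup shares these eigenvectors with its adjoint. If no branch is accumulating, prepared data decay exponentially. Indeed, $G$ is then meromorphic near $i\Omega$ by Lemma \ref{lem:split}(2), and $\varphi(\cA)$ annihilates the eigenspaces of its simple poles. On their complement $G$ is bounded on $i\R$, which implies exponential stability by the Gearhart-Pr\"uss theorem \cite{Pruss}.
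\end{note}

\subsection{The lower bound}

\begin{lemma}\label{lem:quasi}
Let $\cC$ be admissible, $\omega_0\in\Omega$ and $\alpha'>1$. Suppose that for each small $\delta$ there are a real $\omega$ with $\delta\le|\omega-\omega_0|\le2\delta$ and a pair $(x,i\omega x-g)\in\cA$ with $\|x\|=1$ and $\|g\|\le C\delta^{\alpha'}$. Then $\|e^{t\cA}\varphi(\cA)\|\ge c\,t^{-1/\alpha'}$ for all large $t$.
\end{lemma}

\begin{proof}
We have $G(\lambda)x=(x-G(\lambda)g)/(\lambda-i\omega)$. Taking $\lambda=1$ gives $\|\varphi(\cA)x-\varphi(i\omega)x\|\le C\|g\|$. Inverting the Laplace transform gives $\|e^{t\cA}x-e^{i\omega t}x\|\le Ct\|g\|$. Hence
\[
\|e^{t\cA}\varphi(\cA)x\|\ge c\delta(1-Ct\delta^{\alpha'})-C\delta^{\alpha'} .
\]
Choose $\delta$ with $Ct\delta^{\alpha'}=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}(1)]
Take the $\nu+1$ waves \eqref{eq:wave} of the given branch with wave numbers $k+2\pi l/L$, $0\le l\le\nu$. Some nontrivial combination has $y(a)=0$, and then $y(b)=e^{ikL}y(a)=0$. With $x_c=f_c=0$, it satisfies the boundary condition of every controller. The waves are orthogonal in $L^2$, and their frequencies differ by $O(k^{-m-1})$. So Lemma \ref{lem:quasi} applies with $\delta\asymp k^{-m}$ and $\alpha'=1+1/m$.
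\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rate}]
Branches of odd order have just been treated. Consider a branch of order $m=2h$. Take $\varsigma_j\tau>0$ and put $\theta_0=|\tau|^{1/m}$. Let $I_a$ be the set of the $h+1$ roots with $\im\theta\le0$. Combine their modes, based at $a$, with amplitudes $a_\theta$ given by
\[
\sigma_j(\theta)a_\theta=\theta_0^{h+1}\prod_{\theta'\in I_a\setminus\{\theta\}}(\theta-\theta')^{-1}.
\]
Then $|a_\theta|\asymp1$. A divided difference of order $h$ annihilates polynomials of lower degree, so $y_{jl}(a)=0$ for $l<h$. Hence $|y(a)|\le C\theta_0^{h+1}$. The set $I_a$ is invariant under $\theta\mapsto-\bar\theta$. Therefore the values of $\sigma_j(\theta)a_\theta$ at $\pm\theta_0$ have a ratio of modulus one, and this ratio does not depend on $\tau$.

Make the same construction at $b$ with the roots satisfying $\im\theta\ge0$. Let $k_\pm$ be the two real wave numbers. After one combination is multiplied by a phase, the two contain the same real modes exactly when $e^{iL(k_+-k_-)}$ equals a certain constant of modulus one. Since $k_+-k_-\sim2/(\gamma_j\theta_0)$, this occurs for some $|\tau|\in[\delta,2\delta]$ whenever $\delta$ is small.

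For such $\tau$, add the two common real modes and the nonreal modes of both combinations. The nonreal modes are exponentially small at the opposite end, and their $L^2$ norms tend to zero. The two real modes are asymptotically orthogonal. We obtain a solution $(w,y)$ at $i\omega=i(\omega_0+\tau)$ with
\[
\|w\|\ge c,\qquad|\beta|^2\le C\theta_0^{m+2}\le C\delta^{1+2/m}.
\]
Let $x=G(i\omega)w$, with boundary value $\beta_x$. Green's identity gives $\|w\|^2\le|\beta_x||\beta|$, and \eqref{eq:diss} gives $c_0|\beta_x|^2\le2\|w\|\|x\|$. Thus $\|w\|\le C\delta^{1+2/m}\|x\|$, and Lemma \ref{lem:quasi} applies with $\alpha'=1+2/m$.
\end{proof}

\section{Limitations of finite-dimensional controllers}

We now prove Theorem \ref{thm:opt}(2), whose hypotheses are assumed throughout this section. We first express the reflection at the boundary as a quotient of two determinants. Then we show that this quotient has modulus close to one, and deduce the existence of weakly damped eigenvalues.

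\subsection{The boundary determinants}

We begin by normalizing the controller. Let $\cB$ be the space of all \emph{boundary vectors} $(f_c,x_c,y(a),y(b))$ with $(f,w,y)\in\cM$ and $f_c,x_c$ arbitrary. Let $\cG\subset\cB$ be the subspace obtained with $f=w$ and $f_c=x_c$. It has dimension $N+\nu$.

Surjectivity of $1-\cA$ gives $\cB=\cG+(\cC\cap\cB)$. Injectivity shows that the elements of $\cG\cap\cC$ come from solutions with zero state $(w,x_c)$. Replace $\cC$ by the sum of a complement of $\cG\cap\cC$ in $\cC\cap\cB$ and a complement of $\cB$. This does not change $\cA$, and any passivity inequality persists on $\cC\cap\cB$. Now $\cC$ is a complement of $\cG$. So $\cC=\ker W$ for a matrix $W$ with $N+\nu$ rows, and a closed-loop solution with zero state has $y=0$.

We also need the fact that
\begin{equation}\label{eq:oneend}
(0,0,Y_j(\theta),0)\in\cB,\qquad(0,0,0,Y_j(\theta))\in\cB .
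\end{equation}
Indeed, a linear functional vanishing on $\cB$ gives an identity $l_aY_j(\theta)+e^{iL/\sigma_j(\theta)}l_bY_j(\theta)=0$ for small $\theta\ne0$. The exponential is not meromorphic at $0$, so both terms vanish.

Complex conjugation preserves admissibility, passivity and the norm of $e^{t\cA}\varphi(\cA)$. It replaces $(\omega_0,c_j)$ by $(-\omega_0,-c_j)$. We may therefore assume that $\varsigma_j=1$ for at least one $j$. Put
\[
\tau=\kappa^{-m},\qquad\lambda=i(\omega_0+\kappa^{-m}),\qquad|\kappa|\text{ large}.
\]
The fast modes are indexed by the pairs $(j,\rho)$ with $\rho^m=\varsigma_j$. They have $\theta=\rho/\kappa$ and wave number $k_{j\rho}=\kappa/(\gamma_j\rho)+O(1)$. In the sector $|\arg\kappa|\le\pi/(2m)$, the sign of $\re\lambda$ is that of $\im\kappa$.

To each fast mode assign the \emph{left column} $W(0,0,Y_j(\theta),0)$ and the \emph{right column} $W(0,0,0,Y_j(\theta))$. The \emph{remaining columns} are $W(0,0,y,e^{LA(\lambda)}y)$, for $y$ in a holomorphic basis of $\mathbb S(\tau)$, and $W(\lambda x_c,x_c,0,0)$, for $x_c$ in a basis of $\C^N$. We form two determinants of size $N+\nu$, both containing the remaining columns:
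\begin{itemize}
\item $d_+(\kappa)$ uses the left column if $\im\rho<0$ or $\rho=1$, and the right column otherwise;
\item $d_-(\kappa)$ uses the left column if $\im\rho<0$ or $\rho=-1$, and the right column otherwise.
\end{itemize}
By Lemma \ref{lem:split}, both are meromorphic at $\kappa=\infty$.

\begin{lemma}\label{lem:lop}
The function $d_+$ does not vanish identically.
\end{lemma}

\begin{proof}
Let $\arg\kappa=\pi/(2m)$, so that $\re\lambda=|\kappa|^{-m}$. Base each fast mode at the end used in $d_+$. It then decays away from that end at a rate comparable to $|\kappa|$.

Suppose $d_+(\kappa)=0$. A null vector gives a solution $(w,y)$ at $\lambda$ and a controller state $x_c$. Let $\mathbf a$ be its vector of fast amplitudes. By \eqref{eq:oneend}, its boundary vector differs from an element of $\cC$ by an element of $\cB$ of size $O(e^{-c|\kappa|}|\mathbf a|)$. Remove this error using a fixed linear right inverse of the trace map on $\cM$. The bound $\|G(\lambda)\|\le C/\re\lambda$ then gives
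\[
\|(w,x_c)\|\le C|\kappa|^me^{-c|\kappa|}|\mathbf a| .
\]

On the other hand, the fast part of $w$ is exponentially small on the middle third of the interval. By \eqref{eq:slow}, the slow part has norm at most $C(\|w\|+e^{-c|\kappa|}|\mathbf a|)$. The fast part therefore obeys a bound of the same form. After rescaling distances from each end by $|\kappa|$, the modes based there converge to the functions
\[
u_j(0)\exp\big(ize^{i\pi/(2m)}/(\gamma_j\rho)\big),
\]
which are linearly independent. So the fast part has norm at least $c|\kappa|^{-1/2}|\mathbf a|$.

For large $|\kappa|$ these inequalities force $\mathbf a=0$ and $(w,x_c)=0$. By the normalization, $y=0$. So the null vector is zero, which is a contradiction.
\end{proof}

\subsection{Almost total reflection}

The parity of $m$ enters through the next proposition.

\begin{proposition}\label{prop:refl}
As $\kappa\to\infty$, one has $|d_-(\kappa)/d_+(\kappa)|=1+O(1/|\kappa|)$.
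\end{proposition}

\begin{proof}
Suppose first that all $\varsigma_j$ equal $1$. Then $\rho$ runs through the $m$th roots of unity. Left columns are used for $\arg\rho\in(-\pi,0]$ in $d_+$, and for $\arg\rho\in[-\pi,0)$ in $d_-$. Since $m$ is even, multiplication by $e^{-2\pi i/m}$ takes the first set of roots onto the second. The remaining columns depend only on $\kappa^m$. Therefore
\[
d_-(\kappa)=\pm\,d_+(e^{2\pi i/m}\kappa).
\]
The claim follows by comparing the leading terms of the Laurent series.

Suppose next that the controller is passive, and let $\kappa$ be real, of either sign, with $|\kappa|$ large. Prescribe a vector $\mathbf a$ of coefficients for the columns with $\rho=\pm1$ that occur in $d_-$. Since $d_+(\kappa)\ne0$, a unique combination of the columns of $d_+$ cancels them. Let $U_0(\kappa)\mathbf a$ be its vector of coefficients for $\rho=\pm1$. Column operations give $d_-=\pm d_+\det U_0$.

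The resulting boundary vector lies in $\cC\cap\cB$, by \eqref{eq:oneend}. We evaluate the passivity inequality on it. The controller state and the slow solution contribute zero, because $\lambda$ is imaginary. By Lemma \ref{lem:split}(3), the modes with nonreal $\rho$ and all cross terms also contribute zero. By \eqref{eq:flux}, what remains is
\[
\kappa^{-m-1}\sum_{\varsigma_j=1,\ \rho=\pm1}g_j(\rho/\kappa)\big(|(U_0\mathbf a)_{j\rho}|^2-|\mathbf a_{j\rho}|^2\big)\le0 .
\]
The exponent $m+1$ is odd. Hence $|\det U_0|\le1$ for $\kappa>0$, and $|\det U_0|\ge1$ for $\kappa<0$. A function meromorphic at infinity with these properties is holomorphic there, and its value has modulus one.
\end{proof}

\subsection{Weakly damped eigenvalues}

\begin{proof}[Proof of Theorem \ref{thm:opt}(2)]
Let $F_\pm$ be obtained from $d_\pm$ by including the value of each fast mode at the opposite end. Thus a left column is replaced by $\text{left}+e^{ikL}\,\text{right}$, and a right column by $\text{right}+e^{-ikL}\,\text{left}$. By the normalization of $\cC$, every zero of $F_+$ gives an eigenvalue $\lambda$ of $\cA$. Moreover
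\[
F_-=e^{-i\Phi}F_+,\qquad\Phi(\kappa)=L\sum_{\varsigma_j=1}(k_{j,1}-k_{j,-1})=\Lambda\kappa+\Phi_0(\kappa).
\]
Here $\Lambda>0$, and $\Phi_0$ is holomorphic at infinity and real on the real axis.

Put $f_\pm=F_\pm/d_\pm$, and let $\kappa$ be large in the sector $|\arg\kappa|\le\pi/(2m)$. The columns and $1/d_\pm$ grow at most polynomially. Hence
\begin{equation}\label{eq:fpm}
f_\pm(\kappa)=1+O\big(|\kappa|^Ce^{\mp c\im\kappa}\big)\qquad\text{for }\pm\im\kappa\ge-1 .
\end{equation}
By admissibility, $f_+$ has no zeros there with $\im\kappa>0$.

Let $\kappa_0$ be large and positive, and put $h=M/\kappa_0$. On the segment $\im\kappa=-h$, $|\re\kappa-\kappa_0|\le\kappa_0^{1/2}$, Proposition \ref{prop:refl} gives
\begin{equation}\label{eq:bottom}
\log|f_-/f_+|=\im\Phi+\log|d_+/d_-|\le-\tfrac12\Lambda h+C/\kappa_0\le-1/\kappa_0,
\end{equation}
once the constant $M\ge1$ is fixed large enough. We claim that $f_+$ has a zero with
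\begin{equation}\label{eq:box}
|\re\kappa-\kappa_0|\le2\kappa_0^{1/2},\qquad-2h<\im\kappa\le0 .
\end{equation}

Suppose not, and put $\ell_0=\kappa_0^{1/4}$. The function
\[
\Psi(\kappa)=\log|f_-(\bar\kappa-2ih)|-\log|f_+(\kappa)|
\]
is then subharmonic on the rectangle $|\re\kappa-\kappa_0|\le\ell_0^2$, $-h\le\im\kappa\le2\ell_0$. On the bottom side, $\Psi\le-1/\kappa_0$ by \eqref{eq:bottom}. At heights $\im\kappa\ge\ell_0$, we have $|\Psi|\le Ce^{-c\ell_0}$ by \eqref{eq:fpm}.

On the vertical sides we claim that $\Psi\le\kappa_0^2$. Consider the disc of radius $\ell_0+2h$ centred at height $\ell_0$ on such a side. By \eqref{eq:fpm}, the function $C\log\kappa_0-\log|f_+|$ is positive and harmonic in this disc, and is $O(\log\kappa_0)$ at its centre. Harnack's inequality bounds it by $C(\ell_0/h)\log\kappa_0$ on the side. The first term of $\Psi$ is at most $C\log\kappa_0$. This proves the bound.

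Seen from the point $\kappa_0+i\ell_0$, the bottom side has harmonic measure at least $1/3$, and the vertical sides have harmonic measure $O(e^{-c\ell_0})$. Therefore
\[
-Ce^{-c\ell_0}\le\Psi(\kappa_0+i\ell_0)\le-\frac1{3\kappa_0}+C\kappa_0^2e^{-c\ell_0},
\]
which is impossible for large $\kappa_0$.

So there is a zero satisfying \eqref{eq:box}. The corresponding eigenvalue has
\[
\im\lambda-\omega_0=\kappa_0^{-m}(1+o(1)),\qquad|\re\lambda|\le C\kappa_0^{-m-2}.
\]
Choose $\kappa_0^{-m}=3\delta/2$. Lemma \ref{lem:quasi}, applied to the eigenvector with $\omega=\im\lambda$ and $\alpha'=1+2/m$, completes the proof.
\end{proof}

\section{Conclusions}

For the systems of \cite{MS} that satisfy \eqref{eq:pos} and have an accumulating branch, the dispersion relation determines the exact decay rate of prepared data under resistive boundary conditions. Each such branch imposes a limit through its transit time. A branch of even order imposes a stronger limit, because its waves are almost totally reflected. Under the hypotheses of Theorem \ref{thm:opt}, neither limit can be removed by adding finitely many linear time-invariant states to the controller.

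One case of the optimization problem remains open. Suppose that the maximum in \eqref{eq:alpha} is attained only by branches of even order whose limit is shared with an accumulating branch of a different order or, for active controllers, of the opposite sign. Theorem \ref{thm:rate} still gives the exact rate for resistors, but we do not know whether another controller is faster. Variable coefficients, damping at only some of the ports, and time-varying or nonlinear controllers have not been treated.

\end{document}
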